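# Convergence and Undecidability of Relatively Observable Synthesis with a Shrinking Ambient Language

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Zhang and Wonham compute controllable and relatively observable behaviors by alternating two supremal-sublanguage operators. To gain permissiveness, the ambient language of relative observability may be shrunk in each round to the current controllable language. We ask what this iteration computes on regular inputs, and show that it can simulate a universal counter machine. For one fixed plant over three events, finite convergence is undecidable and the limit can be nonrecursive. Even on convergent instances, neither the number of rounds nor the state size of the limit has a computable bound. The alphabet is minimal: the iteration converges finitely whenever all controllable events are observable or at most one event is observable. We also show that freezing the ambient after $j$ rounds gives a controllable and observable language, possibly empty, that is nondecreasing in $j$. It has at most $N(j+1)^N+1$ states, where $N$ is the product of the state sizes of plant and specification.

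## I. Introduction

Relative observability was introduced by Cai, Zhang and Wonham [1] as a strengthening of observability [6] that is preserved under union. Its conditions are tested on all strings of an *ambient* language, and a smaller ambient makes them easier to meet. The supremal relatively observable sublanguage of a regular language can be computed by the algorithms of [1], [2], [4].

For control, [2] iterates the operator
$$\Gamma(K)=\sup\mathcal O(\sup\mathcal C(K)),$$
starting from the specification $C$. Theorem 3 of [2] asserts finite convergence to the supremal controllable and $C$-observable sublanguage, with an exponential state bound. This is correct if the ambient is held at $C$, which is how the proof of [2, Proposition 6] treats it.

In the notation of [1] and [2], however, $\sup\mathcal O(H)$ has ambient $H$, so that $\Gamma$ as written shrinks the ambient in every round. This version has a purpose of its own. In [3, Algorithm 2] the ambient is shrunk deliberately, to obtain less restrictive behavior, and termination is asserted on the ground that each round removes states or transitions.

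In this paper we ask what the shrinking iteration can compute. We show that its rounds can carry out the steps of an arbitrary two-counter machine. Its termination is therefore undecidable, and its limit need not be regular or even recursive. In particular, [2, Theorem 3] cannot be extended to a shrinking ambient, with any computable state bound. Algorithm 2 of [3] can also run forever, even for a single supervisor.

The main construction uses two observable events and one unobservable controllable event, and we prove that neither number can be lowered. We also bound the cost of the natural remedy, which is to stop shrinking after finitely many rounds.

Earlier convergence results for such alternations [5], [7], [8] concern monotone operators, and the shrinking operator is not monotone. Our undecidability result concerns this iteration only, since maximally permissive nonblocking supervisors can be synthesized by other means [9].

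We use three ideas from elsewhere. The automaton of types in Section III is the state-partition construction of [7], also used in [1] and [4]. Comparing the stages of a nonmonotone induction is a familiar technique in fixpoint logic [10]. Storing counters as time delays is borrowed from work on freezing cellular automata [11]. The new difficulty is that a deletion directly causes further deletions only at *earlier* observations, whereas an unbounded computation must advance to later ones. We overcome it with a clock that is driven by copies of itself.

Section II defines the iteration. Section III proves the state bound and the convergence results, and Section IV proves undecidability. Section V gives examples, and Section VI concludes.

## II. The Shrinking-Ambient Iteration

### A. Relative Observability and Controllability

Let $\Sigma$ be a finite event set with observable subset $\Sigma_o$, controllable subset $\Sigma_c$, and $\Sigma_u=\Sigma-\Sigma_c$. The projection $P:\Sigma^*\to\Sigma_o^*$ erases unobservable events. Strings with the same projection are *lookalikes*, and $[s]=P^{-1}P(s)$. For a language $L$, write $\overline L$ for its prefix closure, $s^{-1}L=\{w\mid sw\in L\}$ for a quotient, and $\|L\|$ for the number of distinct quotients.

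Throughout, the plant behavior $M$ and the specification $C\subseteq M$ are regular. A language $K\subseteq M$ is *controllable* if $\overline K\Sigma_u\cap\overline M\subseteq\overline K$. For $K\subseteq A\subseteq M$, it is *$A$-observable* if for all $\sigma\in\Sigma$ and all lookalikes $s,s'$ with $s'\in\overline A$,

- (i) $s\sigma\in\overline K$ and $s'\sigma\in\overline M$ imply $s'\sigma\in\overline K$;
- (ii) $s\in K$ and $s'\in M$ imply $s'\in K$.

An $A$-observable language is $A'$-observable whenever $K\subseteq A'\subseteq A$. The case $A'=K$ is ordinary observability.

Both controllability and $A$-observability are preserved under union. Write $\sup\mathcal C(A)$, $\sup\mathcal O(A)$ and $\sup\mathcal{CO}(A)$ for the largest sublanguage of $A$ that is, respectively, controllable, $A$-observable, and both.

### B. Outer and Inner Approximations

The iteration to be studied is
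$$K_0=C,\qquad H_j=\sup\mathcal C(K_{j-1}),\qquad K_j=\sup\mathcal O(H_j)\quad(j\ge1).\tag{1}$$
Its limit is $K_\infty=\bigcap_jK_j=\bigcap_jH_j$. It is *finitely convergent* if $K_j=K_{j-1}$ for some $j$. Freezing the ambient in round $j$ gives the controllable and observable language
$$L_j=\sup\mathcal{CO}(H_j).$$

**Proposition 1.** *There holds $\sup\mathcal{CO}(C)\subseteq L_1\subseteq L_2\subseteq\cdots\subseteq K_\infty$. If (1) is finitely convergent, then $L_j=K_\infty$ for all large $j$.*

*Proof.* Suppose that $K$ is controllable and $A$-observable, with $K\subseteq K_{j-1}\subseteq A$. Then $K\subseteq H_j$ and $K$ is $H_j$-observable, so $K\subseteq L_j\subseteq K_j$. Apply this first to $\sup\mathcal{CO}(C)$ with $A=C$, and then to each $L_{j-1}$ with $A=H_{j-1}$. This gives the inclusions. Once (1) is stationary, $H_j=K_j$ is controllable and $H_j$-observable, and hence equals $L_j$. ∎

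## III. State Bounds and Finite Convergence

In this section we first show that both suprema respect a finite automaton determined by the ambient. We then bound the size of the iterates, and give two conditions for finite convergence.

### A. Preliminaries

Fix a regular ambient $A\subseteq M$. For $s\in\overline A$ let $\rho(s)=(s^{-1}M,s^{-1}A)$, and define the *type* of $s$ as
$$\tau(s)=\big(\rho(s),\ \{\rho(s')\mid s'\in[s]\cap\overline A\}\big).$$
There are finitely many types. If $\tau(s)=\tau(t)$, then:

- (T1) $s\sigma\in\overline A$ implies $t\sigma\in\overline A$ and $\tau(s\sigma)=\tau(t\sigma)$;
- (T2) every lookalike of $t$ in $\overline A$ has the type of some lookalike of $s$ in $\overline A$.

Here (T1) is the usual subset construction, and (T2) holds because lookalikes share the second component.

For $K\subseteq A$, say that $K$ *uses* $(\tau(s),\sigma)$ whenever $s\sigma\in\overline K$. The *span* $\langle K\rangle$ consists of all $t\in A$ such that $\tau(t)\in\tau(K)$ and $K$ uses $(\tau(t_0),\sigma)$ for every prefix $t_0\sigma$ of $t$. The span is monotone in $K$ and contains $K$.

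Call $K$ *spanned* if $K=\langle K\rangle$. There are finitely many spanned languages, and $A$ is one of them. In a spanned $K$, the type of $s\in\overline K$ determines $s^{-1}K$.

**Lemma 1.** *If $K\subseteq A$ is controllable, or $A$-observable, then so is $\langle K\rangle$. Hence the supremal sublanguage of a spanned language with either property, or both, is spanned.*

*Proof.* Assume $K\ne\emptyset$ and put $K'=\langle K\rangle$. If all steps of $t\in\overline A$ are used, then by (T1) $t$ has the type of some $s\in\overline K$. Any completion of $s$ in $K$ then completes $t$ in $K'$. Thus $\overline{K'}$ is exactly the set of such $t$. Since $s^{-1}M=t^{-1}M$, controllability passes from $K$ to $K'$.

Now let $K$ be $A$-observable, and let $t,t'\in\overline A$ be lookalikes. By (T2), (i) and (ii),
$$\begin{aligned}(\tau(t),\sigma)\text{ used and }t'\sigma\in\overline M&\ \Rightarrow\ (\tau(t'),\sigma)\text{ used};\\ \tau(t)\in\tau(K)\text{ and }t'\in M&\ \Rightarrow\ \tau(t')\in\tau(K).\end{aligned}\tag{2}$$
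To obtain (i) and (ii) for $K'$, it therefore suffices to prove this claim: if $t\in\overline{K'}$ and $\tau(t')\in\tau(\overline K)$, then $t'\in\overline{K'}$.

We use induction on $|t'|$, the case $t'=\epsilon$ being trivial. Let $t'=t'_0\sigma$. The string $t'_0$ looks like a prefix of $t$, so it is enough to show that $(\tau(t'_0),\sigma)$ is used.

If $\sigma$ is observable, this follows from (2), applied at the last observable event of $t$.

If $\sigma$ is unobservable, choose $s\in\overline K$ of type $\tau(t')$. By (T2), $s$ has a lookalike $s_0\in\overline A$ of type $\tau(t'_0)$. Then $s_0\sigma\in\overline A$ looks like $s$ and has the same $M$-quotient. Either $s\in K$ or $s$ has a one-step continuation in $\overline K$. So (ii) or (i) gives $s_0\sigma\in\overline K$, as required.

Finally, if $K$ is one of the stated suprema in a spanned language $H$, then $K\subseteq\langle K\rangle\subseteq H$, and supremality gives $K=\langle K\rangle$. ∎

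In particular these suprema are regular and computable, if need be by testing each subautomaton of the automaton of types. Lemma 1 also recovers [2, Theorem 3] for a fixed ambient.

### B. Size of the Iterates

Applying the bound of [2] once per round gives a tower of exponentials. In fact the growth is at most polynomial in the number of rounds.

**Theorem 1.** *Let $N=\|M\|\cdot\|C\|$. For every $j\ge1$, the languages $K_j$ and $L_j$ are regular and computable, and*
$$\|K_j\|,\ \|L_j\|\le N(j+1)^N+1 .$$

*Proof.* Put $q(s)=(s^{-1}M,s^{-1}C)$ and
$$U_j(s)=\{q(s')\mid s'\in[s]\cap\overline{H_j}\},\qquad \chi_j(s)=(q(s),U_1(s),\dots,U_j(s)).$$
We show by induction that $\chi_j(s)$ determines $s^{-1}K_j$ for $s\in\overline{K_j}$. This is clear for $j=0$.

For $s\in\overline{H_j}$, the quotient $s^{-1}H_j$ is the largest sublanguage of $s^{-1}K_{j-1}$ that is controllable with respect to $s^{-1}M$. Indeed it is such a sublanguage, and for any other such $Y$ the language $H_j\cup sY$ is controllable. Hence $\chi_{j-1}(s)$ determines $s^{-1}H_j$.

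Lookalikes have the same sets $U_i$, so $\chi_j(s)$ determines the type of $s$ for the ambient $H_j$. By Lemma 1, $K_j$ and $L_j$ are spanned for this ambient. Their nonempty quotients are thus determined by $\chi_j$.

Finally, $q$ takes at most $N$ values, and there are at most $(j+1)^N$ chains $U_1\supseteq\cdots\supseteq U_j$. ∎

### C. Convergence Result

**Theorem 2.** *The iteration (1) is finitely convergent in each of the following cases:*

- *(a) $\Sigma_c\subseteq\Sigma_o$, and then $K_\infty=\sup\mathcal{CO}(C)$;*
- *(b) $|\Sigma_o|\le1$.*

*In particular, it is finitely convergent whenever $|\Sigma|\le2$.*

*Proof of (a).* We claim that every lookalike $s'\in\overline M$ of a string $s\in\overline{K_j}$ lies in $\overline{H_j}$. Use induction on $|Ps|$, noting that unobservable events are uncontrollable. If $Ps=\epsilon$, the claim follows from controllability of $H_j$. Otherwise write $s=t\sigma w$ and $s'=t'\sigma w'$, where $\sigma$ is the last observable event. Then $t'\in\overline{H_j}$ by induction, $t'\sigma\in\overline{K_j}$ by (i), and $s'\in\overline{H_j}$ by controllability.

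Thus $K_j$ is $C$-observable, and so it is the supremal $C$-observable sublanguage of $H_j$. By Lemma 1 all iterates are spanned for the single ambient $C$, and the sequence becomes stationary. Its limit is controllable and $C$-observable, so it equals $\sup\mathcal{CO}(C)$ by Proposition 1.

*Proof of (b).* List $K_0,H_1,K_1,H_2,\dots$ as $X_0,X_1,X_2,\dots$. We may assume that all are nonempty. Call $|Ps|$ the *level* of $s$, and $(|Ps|,q(s))$ its *vertex*. Since the level determines $Ps$, the proof of Theorem 1 shows that the vertex of $s\in\overline{X_i}$ determines $s^{-1}X_i$.

Hence $X_i$ is marked by a possibly infinite automaton $G_i$ on the vertices of $\overline{X_i}$, with at most $N$ vertices per level. These automata decrease with $i$. Each is *eventually periodic*, meaning that from some level on it is invariant under a shift of levels. Indeed, the finite set of pairs $(q(s),s^{-1}X_i)$ at one level determines the edges and marks there, and the corresponding set at the next level.

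*Step 1: the periods stabilize.* A *ray* is an infinite directed path without repeated vertices. Every ray meets all sufficiently high levels. So the maximum number of vertex-disjoint rays in $G_i$ is at most $N$, and being nonincreasing, it is constant for $i\ge i_0$. Let $i\ge i_0$, and let $p$ be an eventual period of $G_i$. We show that $p$ is also one for $G_{i+1}$.

By Lemma 1 with ambient $X_i$, the automaton $G_{i+1}$ is the reachable part of an automaton $G'$, obtained from $G_i$ by deleting edges and marks according to the types of their vertices. A type depends only on the part of $G_i$ at and beyond its level. Hence $G'$ has period $p$ from some level $k_0$ on.

Suppose that infinitely many vertices $v$ of $G_{i+1}$ have their shift $v+p$ outside $G_{i+1}$. For each such $v$ beyond level $k_0$, take a simple path in $G'$ from level $k_0$ to $v$, and shift it by $p$. The shifted path ends at an unreachable vertex, so it avoids $G_{i+1}$ entirely. By König's lemma, $G_i$ has a ray disjoint from $G_{i+1}$. This contradicts the choice of $i_0$.

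So for large $k$ the sets of $q$-values of $G_{i+1}$ at levels $k,k+p,k+2p,\dots$ increase. They are then eventually constant, and $p$ is an eventual period of $G_{i+1}$.

*Step 2: only finitely many levels remain active.* The eventual patterns modulo $p$ form a descending chain in a finite set. Hence there are $j$ and $k\ge1$ such that the automata of $H_j$ and $K_j$ coincide from level $k$ on.

The *entry* of a string of level at least $k$ is its shortest prefix of level $k$. For $Y\subseteq K_j$, let $Y^+$ be $Y$ together with all strings of $K_j$ whose entry lies in $\overline Y$. Let $Y\subseteq X\subseteq K_j$ with $X^+=X$, so that $Y^+\subseteq X$. We check that if $Y$ is controllable, or $X$-observable, then so is $Y^+$.

- At strings of level below $k$, the languages $Y$ and $Y^+$ have the same marks and one-step continuations, so the conditions are inherited from $Y$.
- At $s\in\overline{Y^+}$ of level at least $k$, we have $s^{-1}Y^+=s^{-1}H_j$, so the controllability condition holds.
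- If $Y$ is $X$-observable and $s'\in\overline X$ looks like such an $s$, then (i) puts the entry of $s'$ in $\overline Y$. Conditions (i) and (ii) for $s,s'$ then follow from $H_j$-observability of $K_j$.

Since $K_j^+=K_j$, supremality gives $X_i^+=X_i$ for all later iterates. Each of these is determined by its finitely many edges and marks at levels below $k$. The sequence is therefore eventually constant. ∎

## IV. Undecidability over Three Events

From now on let $\Sigma=\{\alpha,\beta,\gamma\}$ with $\Sigma_o=\Sigma_u=\{\alpha,\beta\}$. Thus $\gamma$ is the only controllable event and the only unobservable one.

### A. Main Result

**Theorem 3.** *There are regular languages $C\subseteq M\subseteq\Sigma^*$ and a computable sequence of strings $s_n\in M$ such that, with $C_n=C\cup\{s_n\}$, the following hold.*

- *(a) Started from $C$, the sequence $K_j$ is strictly decreasing, and $K_\infty$ is $\Pi^0_1$-complete, hence nonrecursive.*
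- *(b) The set $E$ of those $n$ for which the iteration started from $C_n$ is finitely convergent is $\Sigma^0_1$-complete. For $n\in E$ the limit is nonempty, although $\sup\mathcal{CO}(C_n)=\emptyset$. For $n\notin E$ every $L_j$ is empty.*
- *(c) For $n\in E$, neither the least $j$ with $L_j\ne\emptyset$ nor $\|K_\infty\|$ is bounded by a total computable function of $n$.*

Since $M$ is fixed and $\|C_n\|$ is computable from $n$, part (c) also excludes computable bounds in terms of the sizes of plant and specification.

The proof is postponed to Subsection IV-D. We first translate (1) into a process on networks, and then construct a clock.

### B. Networks

Let $W=(\alpha\alpha\alpha^*\beta)^*$. A *network* is a set $V\subseteq W$ of *sites* containing $\epsilon$, in which each site $x\ne\epsilon$ has a *guard* $g(x)\in V$ and a set of *targets* $T(x)\subseteq V-\{\epsilon,g(x)\}$. The guard and the targets must be proper prefixes of $x$. The network is *regular* if the languages
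$$\{v\#w\mid v=g(vw)\},\qquad\{v\#w\mid v\in T(vw)\}\tag{3}$$
are regular, where $\#$ is a new symbol.

The *run* from a set of *seeds* $S\subseteq V-\{\epsilon\}$ is given by $V_0=V$, $B_1=S$ and, for $j\ge1$,
$$\begin{aligned}V_j&=\{v\in V\mid\text{none of }v,\ g(v),\ g(g(v)),\dots\text{ lies in }B_j\},\\ F_j&=\{x\in V-V_j\mid g(x)\in V_j\},\\ B_{j+1}&=B_j\cup\textstyle\bigcup_{x\in F_j}T(x).\end{aligned}$$
A site $v$ is *hit* at time $h(v)=\min\{j\mid v\in B_j\}$ and *removed* at time $d(v)=\min\{j\mid v\notin V_j\}$, where $\min\emptyset=\infty$. Thus $d(v)=\min\{h(v),d(g(v))\}$ for $v\neq\epsilon$.

We say that $x$ *fires*, at time $h(x)$, if $h(x)<d(g(x))$. A site other than a seed is hit one step after the earliest firing of a site that targets it. Removing a guard in time therefore prevents a firing.

We now associate a plant with the network. Put $\theta(\epsilon)=\epsilon$ and, for sites $v$ and $x=vw\neq v$,
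$$\theta(v,x)=\theta(v)w,\qquad\theta(x)=\theta(g(x),x)\gamma .$$
Both strings project to $x$. For $v\in T(x)$, call $\theta(v,x)\beta$ and $\theta(v,x)\gamma\beta$ the *fuses of $v$ at $x$*. Let $M_v$ consist of $\theta(v)W\alpha\beta$ and all fuses of $v$. Write $M(V')=\bigcup_{v\in V'}M_v$, and set
$$M=M(V),\qquad C=M-\{\theta(v)\alpha\beta\mid v\in S\}.\tag{4}$$

If the network and $S$ are regular, so are $M$ and $C$. An automaton need only run recognizers for $S$ and (3) on the projection of its input, with $\#$ inserted at the most recent $\gamma$, or at the start if there is none.

**Proposition 2.** *For the languages (4) and all $j\ge1$,*
$$H_j=M(V_j),\qquad K_j=H_j-\{\text{fuses at sites of }F_j\}.$$

*Proof.* Every string of $M$ ends in $\beta$ and projects into the prefix-free set $W\alpha\beta\cup W\beta$. Hence $M$ is prefix-free. Define
$$D_v=\theta(v)(W\alpha^*\cup W\alpha\beta)\ \cup\bigcup_{x:\,v\in T(x)}\theta(v,x)\{\beta,\gamma,\gamma\beta\}.$$
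We use two facts.

- (F1) The sets $D_v$ partition $\overline M$. A transition passes from one to another only if it is the last $\gamma$ of some $\theta(x)$, leading from $D_{g(x)}$ to $D_x$.
- (F2) If $Ps=x$ is a site, $\sigma\in\{\beta,\gamma\}$ and $s\sigma\in\overline M$, then $s\sigma=\theta(x)$ or $s\sigma\in\theta(v,x)\{\beta,\gamma,\gamma\beta\}$ for some $v\in T(x)$.

For (F1), the part of a string of $D_v$ up to its last $\gamma$ is $\theta(v)$ or $\theta(v,x)\gamma$. This part determines $v$, because $g(x)\notin T(x)$. Moreover, every string of $D_v$ except $\theta(v)$ has its immediate prefix in $D_v$. For (F2), a string of $\theta(v)(W\alpha^*\cup W\alpha\beta)$ that ends in $\beta$ ends in $\alpha\beta$, whereas no site ends in $\alpha$.

By (F1), $M(V_j)$ has closure $\bigcup_{v\in V_j}D_v$ and is controllable. We now proceed by induction on $j$.

*1. The controllability step.* A site $v\in V_{j-1}$ satisfies $M_v\not\subseteq K_{j-1}$ exactly when $v\in B_j$. This holds by (4) for $j=1$, and by the induction hypothesis for $j>1$. Hence $M(V_j)\subseteq K_{j-1}$, and so $M(V_j)\subseteq H_j$.

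If $v\in B_j$, then $\overline{K_{j-1}}$ lacks $\theta(v)\alpha\beta$ or a fuse $\theta(v,x)\beta$. Both extend $\theta(v)$ in $\overline M$ by uncontrollable events, so $\theta(v)\notin\overline{H_j}$. Every string of $D_{v'}$ with $v'\notin V_j$ extends such a $\theta(v)$. Therefore $H_j=M(V_j)$.

*2. The observability step.* Let $x\in F_j$, $v\in T(x)\cap V_j$ and $s=\theta(v,x)$. The lookalike $s'=\theta(g(x),x)$ lies in $\overline{H_j}$, while $s'\gamma\in\overline M-\overline{H_j}$. By (i), $s\gamma\notin\overline{K_j}$.

Next, $s\gamma\in\overline{H_j}$ also looks like $s$, and $s\gamma\beta\in\overline M-\overline{K_j}$. By (i) again, $s\beta\notin\overline{K_j}$. So $K_j$ is contained in the language $K$ obtained from $H_j$ by deleting the fuses at $F_j$.

It remains to show that $K$ is $H_j$-observable. Its closure is $\overline{H_j}$ less the strings $\theta(v,x)\{\beta,\gamma,\gamma\beta\}$ with $x\in F_j$ and $v\in T(x)$. Suppose that $s'\in\overline{H_j}$ and $s'\sigma\in\overline M-\overline K$. Then $s'\sigma$ is one of those strings or, by (F1), equals $\theta(x)$ with $x\in F_j$. In both cases $Ps'\in F_j$ and $\sigma\in\{\beta,\gamma\}$. By (F2), no lookalike $s$ of $s'$ has $s\sigma\in\overline K$. This proves (i).

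Condition (ii) follows by applying (i) to the final $\beta$, since $M$ is prefix-free. ∎

**Lemma 2.** *For the languages (4), $K_\infty=M(\bigcap_jV_j)$, and (1) is finitely convergent if and only if $V_j$ is eventually constant. If $V_i\ne V_j$ for some $i>j\ge1$, then $L_j=\emptyset$.*

*Proof.* The first two statements follow from Proposition 2. Let $v\in V_j-V_i$, and suppose $L_j\ne\emptyset$. The string $v\alpha\in D_\epsilon$ is uncontrollable, so it lies in $\overline{L_j}$. Since $\theta(v)\in\overline{H_j}$ looks like $v$, condition (i) gives $\theta(v)\alpha\in\overline{L_j}$. But $L_j\subseteq H_i$ by Proposition 1, and $D_v$ is disjoint from $\overline{H_i}$. This is a contradiction. ∎

### C. A Self-Driven Clock

Targets always precede the site that hits them. We need a device by which the removal of a site $y$ hits a set $Z$ of sites that may come *after* $y$. We describe the connections first, and place the sites in $W$ in the next subsection.

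Our network has a *master* site $m$, with guard $\epsilon$ and no targets. Unless stated otherwise, any further site has guard $m$ and no targets, and is not a seed. In this subsection we assume that $m$ is never hit.

A *comparator* $Q(y,Z)$ consists of four new sites $a,b,r,x$ with
$$g(r)=y,\quad T(r)=\{a\},\qquad T(x)=\{b\},\qquad g(b)=a,\quad T(b)=Z .$$
Nothing else targets $a$ or $b$. Its *inputs* $r$ and $x$ will always both be seeds, or be targeted by the same sites. They thus have a common hit time $t$.

**Lemma 3.** *In a comparator, $d(x)=t$. Moreover:*

- *if $t<d(y)$, then $d(a)=t+1$ and $b$ does not fire;*
- *if $d(y)\le t<\infty$, then $d(a)=\infty$ and $b$ fires at time $t+1$;*
- *if $t=\infty$, then $d(a)=\infty$ and $b$ does not fire.*

*Proof.* If $t=\infty$, neither input fires. Otherwise $x$ fires at time $t$, so $h(b)=t+1$. The site $r$ fires exactly when $t<d(y)$. In that case $d(a)=t+1$, which prevents $b$ from firing. In the other case $a$ is never hit. ∎

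A *reader* $R(y,Z)$ is an infinite, recursively defined set of sites. It consists of:

- comparators $Q_0,Q_1,\dots$, each a copy of $Q(y,Z)$, with input sets $I_k=\{r_k,x_k\}$, where the sites of $I_0$ are seeds;
- for each $k\ge0$, a subreader $R(x_k,I_{k+1})$.

**Lemma 4.** *Suppose that the sites of $Z$ are not seeds and are targeted only from $R(y,Z)$. If $d(y)<\infty$, they are hit at time $t+2$, where $t$ is the least odd number with $t\ge d(y)$. If $d(y)=\infty$, they are never hit.*

*Proof.* We show by induction on $k$, for all readers and subreaders simultaneously, that $I_k$ is hit at time $2k+1$. For $k=0$ this holds because $I_0$ consists of seeds.

Assume it for $k$. The set $I_{k+1}$ is targeted exactly by the $b$-sites of the comparators $Q'_0,Q'_1,\dots$ of $R(x_k,I_{k+1})$, and $d(x_k)=2k+1$. By Lemma 3, none of these $b$-sites fires before time $2k+2$, whenever its inputs are hit. By the induction hypothesis applied to the subreader, the inputs of $Q'_k$ are hit at time $2k+1$. Its $b$-site therefore does fire at time $2k+2$, and $I_{k+1}$ is hit at time $2k+3$.

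It follows that the $b$-site of $Q_k$ fires, at time $2k+2$, if and only if $d(y)\le2k+1$. This gives the stated hit time. ∎

### D. Simulation of a Counter Machine

By Minsky [12], there is a deterministic two-counter machine for which the set $E$ of those $n$ such that it halts from counter values $(n,0)$ is $\Sigma^0_1$-complete.

Present the machine as a finite graph of *instructions*, none of which leaves the halting state. Each instruction has one test, either $c_i=0$ or $c_i>0$, and increments $\delta_1,\delta_2\in\{-1,0,1\}$. The increment $\delta_i=-1$ occurs only with the test $c_i>0$. An unconditional instruction is split into two with complementary tests.

Add a new initial state with two instructions, both testing $c_2=0$. The first is a loop $\lambda$ that increments $c_1$. The second, $\kappa$, leads to the old initial state without changing the counters.

A *path* $\pi$ is a sequence of consecutive instructions from the new initial state, and $c_i(\pi)$ is the sum of its increments $\delta_i$. It is *feasible* if all its tests succeed, and *halting* if it ends in the halting state. A feasible halting path with prefix $\lambda^n\kappa$ exists exactly when $n\in E$. It is then unique, and we call it $\pi_n$.

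**Connections.** The network has the sites $\epsilon$ and $m$, and the following others.

1. For each path $\pi$ and $i=1,2$, there are sites $y^i_0,\dots,y^i_4$ with $T(y^i_l)=\{y^i_{l-1}\}$ for $l\ge1$. There are also a site $z^i$ and a comparator $Q(y^i_0,\{z^i\})$ with sites $a^i,b^i,r^i,x^i$. Let $I(\pi)$ be the set of the four inputs. For the empty path, $y^1_0$, $y^2_0$ and the inputs are seeds.

2. For each path $\pi'=\pi\iota$, where the instruction $\iota$ has increments $\delta_1,\delta_2$, there are three readers:
$$R\big(y^1_0(\pi),\{y^1_{2+2\delta_1}(\pi')\}\big),\quad R\big(y^2_0(\pi),\{y^2_{2+2\delta_2}(\pi')\}\big),\quad R\big(u,I(\pi')\big).$$
Here $u=a^i(\pi)$ if $\iota$ tests $c_i>0$, and $u=z^i(\pi)$ if it tests $c_i=0$.

3. For each $n$ there are a *flag* $f_n$ and sites $e_n,o_n$, with $g(f_n)=\epsilon$, $g(o_n)=e_n$ and $T(o_n)=\{m\}$. Every $e_n$ is a seed. For each halting path $\pi$ with prefix $\lambda^n\kappa$, the sites $f_n$ and $o_n$ are added to the targets of $x^1(\pi)$.

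Let $S$ be the set of all these seeds, including those inside readers.

**Placement.** We group the sites into *cells*, which are words over the instructions and the symbols $0,1,2,3$.

- The sites of item 1 lie in cell $\pi$, those of item 3 in cell $\lambda^n\kappa$, and $m$ in the empty cell.
- The readers of item 2 are placed at $\pi'1$, $\pi'2$ and $\pi'3$.
- A reader placed at $\xi$ has $Q_k$ in cell $\xi0^k$, and its subreader $R(x_k,I_{k+1})$ is placed at $\xi0^{k+1}1$.

The cells are thus the paths together with the words in $\pi'\{1,2,3\}\{0,01\}^*$ for nonempty paths $\pi'$. They form a regular set.

Order the 24 site names as
$$m,f,e,o,\ y^1_0,\dots,y^1_4,\ y^2_0,\dots,y^2_4,\ z^1,z^2,\ a^1,b^1,r^1,x^1,\ a^2,b^2,r^2,x^2,$$
with comparators in readers using the last four. The site with the $l$-th name in cell $\xi_1\cdots\xi_k$ is the word
$$\bullet^{24}\xi_1\cdots\bullet^{24}\xi_k\,\bullet^{l},$$
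in which each symbol, including $\bullet$, is replaced by its own block $\alpha^i\beta$ with $i\ge2$.

A guard or target of a site in cell $\xi$ is of one of four kinds:

- $\epsilon$ or $m$;
- a site of $\xi$ with an earlier name;
- $f_n$ or $o_n$, where $\lambda^n\kappa$ is the part of $\xi$ up to its only $\kappa$;
- within a reader, a site in the cell obtained by deleting the trailing $0$s of $\xi$ and one or two further symbols.

In the last case its name is determined by the name of the given site and the two symbols before the trailing $0$s. In every case it is a proper prefix that a finite automaton can recognize. Hence the network is regular. The set $S$ is regular too, since it consists of fixed names in the empty cell and in cells ending in $1$, $2$, $3$ or $\kappa$.

**Lemma 5.** *In the run from $S$, the master is never hit. For every path $\pi$,*
$$d(y^i_0(\pi))=1+4|\pi|+2c_i(\pi)\qquad(i=1,2).$$
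*The set $I(\pi)$ is hit at time $1+4|\pi|$ if $\pi$ is feasible, and never otherwise. Consequently $h(f_n)=h(o_n)=4|\pi_n|+2$ for $n\in E$, and both are infinite for $n\notin E$.*

*Proof.* Each $e_n$ is removed at time 1, so no $o_n$ fires and $m$ is never hit. Lemmas 3 and 4 therefore apply. The formulas hold for the empty path by the choice of seeds. Assume them for $\pi$, and let $\pi'=\pi\iota$.

The time $d(y^i_0(\pi))$ is odd, so $y^i_{2+2\delta_i}(\pi')$ is hit two steps later. After $2+2\delta_i$ more steps, $y^i_0(\pi')$ is hit. The total delay is $4+2\delta_i$, as required.

If $\pi$ is infeasible, then $d(a^i(\pi))=d(z^i(\pi))=\infty$, and $I(\pi')$ is never hit. If $\pi$ is feasible, put $t=1+4|\pi|$. Then $t<d(y^i_0(\pi))$ exactly when $c_i(\pi)>0$, so by Lemma 3,
$$\big(d(a^i(\pi)),\,d(z^i(\pi))\big)=\begin{cases}(t+1,\ \infty)&\text{if }c_i(\pi)>0,\\(\infty,\ t+2)&\text{if }c_i(\pi)=0.\end{cases}$$
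By Lemma 4, $I(\pi')$ is hit at time $t+4$ if the test of $\iota$ succeeds, and never otherwise. The last statement follows from item 3. ∎

*Proof of Theorem 3.* Take $M$ and $C$ from (4), and put $s_n=\theta(e_n)\alpha\beta$. Then $C_n$ corresponds to the seed set $S-\{e_n\}$.

(a) The sites $x_k$ of any reader are removed at the times $2k+1$, so $V_j$ is not eventually constant. By Lemma 2 the iteration never reaches a fixpoint, and hence decreases strictly. By Lemmas 2 and 5,
$$\theta(f_n)\alpha\beta\in K_\infty\iff n\notin E .$$
The complement of $K_\infty$ is recursively enumerable by Theorem 1. Thus $K_\infty$ is $\Pi^0_1$-complete.

(b) Let $B_j$ and $h$ refer to the run from $S$, and $B'_j$ to the run from $S-\{e_n\}$. The site $e_n$ has no targets and is not a target. It guards only $o_n$, which guards nothing. By induction, $B'_j=B_j-\{e_n\}$ for all $j\le h(o_n)$.

If $n\notin E$, this holds for every $j$. Sites are then removed at arbitrarily late times. By Lemma 2 the iteration is not finitely convergent, and every $L_j$ is empty.

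If $n\in E$, then in the new run $o_n$ fires at time $t=4|\pi_n|+2$, and
$$B'_{t+1}=(B_{t+1}-\{e_n\})\cup\{m\}.$$
Every site other than $\epsilon$ and the flags has $m$ in its chain of guards, and is removed by time $t+1$. Since neither $m$ nor any flag has targets, the run is stationary from then on. The iteration is thus finitely convergent, and its limit contains $M_\epsilon=W\alpha\beta$.

In both cases the site $b^1$ of the empty path is removed at time 2. So $L_1=\emptyset$ by Lemma 2, and $\sup\mathcal{CO}(C_n)=\emptyset$ by Proposition 1.

(c) If a computable $\varphi(n)\ge1$ bounded the least $j$ with $L_j\ne\emptyset$, then testing $L_{\varphi(n)}$ for emptiness would decide $E$.

Next let $n\in E$. By the proof of (b), the flags removed are those indexed by
$$E_n=\{k\in E\mid|\pi_k|\le|\pi_n|\},$$
which is finite because $|\pi_k|>k$. By the placement, $\theta(f_k)\alpha\beta=w_0^kw_1$ for fixed words $w_0,w_1$. This string lies in $K_\infty$ exactly when $k\notin E_n$.

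Let $k^*=\max E_n$. For $i<i'\le k^*$, the suffix $w_0^{k^*-i}w_1$ distinguishes $w_0^i$ from $w_0^{i'}$. Hence $\|K_\infty\|>k^*$.

Suppose now that $\|K_\infty\|\le\varphi(n)$ for all $n\in E$, with $\varphi$ computable. Given any $n$, enumerate $E$ until some $k>\varphi(n)$ appears. If $n\in E$, then $k\notin E_n$, so $|\pi_n|<|\pi_k|$. Running the machine on $(n,0)$ for $|\pi_k|$ steps therefore decides whether $n\in E$, a contradiction. ∎

**Remark 1 (closed languages).** Undecidable convergence and nonrecursive limits also occur for prefix-closed plants and specifications. Replace (4) by $\overline M$ and $\overline C$, and denote the new iterates by primes. The proof of Proposition 2 gives
$$H_j\subseteq H'_j\subseteq\overline{H_j},\qquad K_j\subseteq K'_j\subseteq\overline{K_j}.$$
Indeed, its upper bounds use only closures, and (ii) still holds for $K_j$ because a lookalike in $\overline M$ of a string of $M$ lies in $M$. Hence $K'_\infty\cap M=K_\infty$. Once the closures are stationary, $K'_j$ is controllable and observable, and so is a fixpoint. Finite convergence is thus the same for both sequences.

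**Remark 2 (the setting of [3]).** In [3], condition (i) is imposed only for controllable events, (ii) is omitted, and $H_j$ must satisfy $\overline{H_j}\cap M=H_j$. The last requirement is automatic for prefix-free $M$. To accommodate the others, add an unobservable uncontrollable event $\mu$, and replace each pair of fuses by the single string $\theta(v,x)\mu\gamma\beta$. For $x\in F_j$, condition (i) for $\gamma$ alone deletes this fuse. The uncontrollable continuation $\theta(v,x)\mu$ of $\theta(v)$ is then missing. The proof of Proposition 2 goes through with $\{\mu,\mu\gamma,\mu\gamma\beta\}$ in place of $\{\beta,\gamma,\gamma\beta\}$, and with $\sigma=\mu$ also allowed in (F2). So termination of [3, Algorithm 2] is undecidable for one supervisor and four events.

## V. Examples

### A. Fixed and Shrinking Ambients

Let $M=\{\alpha,\gamma\alpha,\gamma\beta\}$ and $C=\{\alpha,\gamma\alpha\}$. Controllability excludes $\gamma\alpha$, because $\gamma\beta\notin C$. With the ambient held at $C$, the string $\gamma$ is still tested, and (i) then excludes $\alpha$ as well. Hence $\sup\mathcal{CO}(C)=\emptyset$.

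With the shrinking ambient, $H_1=\{\alpha\}$ no longer has $\gamma$ as a prefix, and $K_\infty=\{\alpha\}$. Here an early deletion prevents a later one. The guards of Section IV exploit the same effect.

### B. Nonconvergence without a Machine

Consider the network formed by $\epsilon$, $m$, a seed $y$ and one reader $R(y,\emptyset)$. The table shows which site fires in each of the first rounds, among the comparators $Q_0,Q_1,\dots$ of a subreader $R(x_k,I_{k+1})$.

| Round | $k=0$ | $k=1$ | $k=2$ | $k\ge3$ |
|---|---|---|---|---|
| 1 | $x_0$ | $x_0,r_0$ | $x_0,r_0$ | $x_0,r_0$ |
| 2 | $b_0$ | $a_0$ | $a_0$ | $a_0$ |
| 3 | $x_1$ | $x_1$ | $x_1,r_1$ | $x_1,r_1$ |
| 4 | $b_1$ | $b_1$ | $a_1$ | $a_1$ |
| 5 | $x_2$ | $x_2$ | $x_2$ | $x_2,r_2$ |
| 6 | $b_2$ | $b_2$ | $b_2$ | $a_2$ |

The first $b$-site in column $k$ fires in round $2k+2$, and causes the firing of $x_{k+1}$ in every reader. The iteration thus runs forever. The control problem itself is easy: disabling $\gamma$ everywhere gives the controllable and observable sublanguage $W\alpha\beta$ of $C$.

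## VI. Conclusions

Shrinking the ambient language turns a finitely convergent synthesis procedure into one that can simulate a universal machine. Over three events its termination is undecidable, its limit can be nonrecursive, and its convergent instances admit no computable state bound. These phenomena require an unobservable controllable event and at least two observable events.

An implementation can guarantee termination by freezing the ambient after $j$ rounds. The result contains $\sup\mathcal{CO}(C)$, is nondecreasing in $j$, and has at most $N(j+1)^N+1$ states. No computable choice of $j$, however, finds a nonempty result in every instance where some choice does.
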